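\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\lo}{\underline{p}}
\newcommand{\hi}{\overline{p}}

\title{A Sharp Polarisation Threshold for Equilibrium Nominations\\ in Party-Aligned Euclidean Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Plurality elections on a line in which the parties occupy disjoint intervals and each party nominates one of its finitely many candidates, aiming to be among the winners. Pure Nash equilibria are known to exist for three parties, and can fail to exist for four. We show that a condition on the voters alone restores existence for any number of parties: it suffices that their density is bounded and has no valley below half of its supremum. The constant one half is best possible, already for four parties. Under the same condition an equilibrium can be constructed in polynomial time, given access to the voter distribution, and existence extends to $t$-Approval for every~$t$. For unimodal densities we prove more: under Plurality, every sequence of profitable changes of nominee terminates. Arbitrarily shallow valleys can destroy this property. Finally, if parties maximise votes instead, then a bounded continuous density guarantees a Plurality equilibrium for all such party systems exactly when it is unimodal.
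\end{abstract}

\section{Introduction}

Picture a medical association that is about to elect its president. Its members disagree mainly on how much of health care should be privately run, and they have formed six factions along this spectrum. Each faction has a short list and will put one name on the ballot. A nominee from a faction's left wing takes votes from the faction on its left, but cedes some to the one on its right, so the best choice depends on what the others do. Can the six names be chosen so that no losing faction regrets its decision?

\citet{FKLST} introduced this game, in which a party is satisfied exactly when its nominee is a Plurality winner. For voters who are single-peaked on an axis along which every party is contiguous, they proved that a pure Nash equilibrium exists if there are at most three parties. They also gave a one-dimensional Euclidean election with four contiguous parties and no equilibrium. This settles what a bound on the number of parties can guarantee. It does not tell us whether the association should expect trouble, since the voters in the counterexample are concentrated at five carefully chosen points. We therefore ask which \emph{electorates} guarantee an equilibrium, however many parties compete for them.

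\paragraph{Our Contribution.}
Throughout, voters are spread over the real line with a bounded density~$f$ and prefer nearer candidates. Parties are finite sets of candidates lying in pairwise disjoint intervals. A \emph{valley point} of~$f$ is a point with higher density somewhere on its left and somewhere on its right. The \emph{valley ratio} $\nu(f)$ is the infimum of~$f$ over the valley points, divided by $\sup f$. Unimodal densities have no valley points, and for them $\nu(f)=1$. A small ratio means that the electorate splits into camps with few voters in between. In this setting we prove the following.

\begin{enumerate}
\item If $\nu(f)\geq 1/2$, then a pure Nash equilibrium exists for any number of parties of any sizes (Theorem~\ref{thm:main}). No smaller constant suffices (Theorem~\ref{thm:sharp}). When $\nu(f)\geq1/2$, an equilibrium can be computed with polynomially many evaluations of the distribution function (Theorem~\ref{thm:algorithm}), and one also exists under $t$-Approval (Theorem~\ref{thm:approval}).

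\item If $f$ is unimodal, then the parties reach a Plurality equilibrium by profitable changes of nominee, from any start and in any order (Theorem~\ref{thm:converge}). This can fail with $\nu(f)$ arbitrarily close to~$1$ (Theorem~\ref{thm:cycle}).

\item If parties maximise their Plurality scores and $f$ is continuous, then an equilibrium exists for every party system if and only if $f$ is unimodal (Theorem~\ref{thm:votes}).
\end{enumerate}

The first item is our main result. By the second, it cannot be proved by a potential function that every deviation increases. Instead, we peel off outer parties until the density between the remaining ones varies by a factor of at most two. We then show that all but three consecutive parties can be given nominees that they will not want to change, and we solve the game among those three directly. Results marked with~$\star$ are proved in the appendix.

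\paragraph{Related Literature.}
The computational study of nominations began with \citet{F16}. The closest work to ours is that of \citet{FKLST}, from which we borrow two ideas. One of our reduction steps extends their observation that the two extreme parties may as well nominate their most central candidates, and our lower bound has the same matching-pennies shape as their four-party example. Their three-party theorem needs neither Euclidean preferences nor a condition on the density, so ours does not contain it. Recently, \citet{CRSSW} showed that, for unrestricted preferences, equilibria can fail to exist and are NP-hard to detect under many voting rules, whereas they always exist under Approval Voting.

\citet{HLST} studied nominations on a line by parties that maximise votes and may overlap. There, two parties can already lack an equilibrium, and deciding existence is NP-complete in general; see also \citet{DEG}. \citet{SORR} considered candidates who choose positions from individual intervals.

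When candidates may stand anywhere, unimodality works against equilibrium. For a nowhere flat density, an equilibrium has at most twice as many vote maximisers as there are modes \citep{EL}, and \citet{Cox} and \citet{Osborne} proved non-existence results for other objectives. Equilibria have been recovered for three candidates who care only about winning \citep{CL}, and for some unimodal densities in the presence of two fixed extremists \citep{Ronayne}. They also exist when sufficiently many vote maximisers share a finite set of relevant positions \citep{NS,FHMT}. We know of no earlier condition on the electorate that guarantees an equilibrium in the game of \citet{FKLST} for all systems of contiguous parties.

\section{Preliminaries}

\subsection{Strategic Nominee Selection}

A \emph{density} is a bounded integrable function $f\colon\mathbb{R}\to[0,\infty)$ with positive integral; we do not normalise it. We write $F(u)=\int_{-\infty}^u f$. A \emph{party system} is a list $P_1,\dots,P_k$ of finite non-empty sets of real numbers, called \emph{candidates}, such that $\hi_j<\lo_{j+1}$ for all $j<k$, where $\lo_j=\min P_j$ and $\hi_j=\max P_j$. We refer to parties by their indices.

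A \emph{scheme} is a tuple $x\in P_1\times\dots\times P_k$ of \emph{nominees}. Under Plurality every voter supports the nearest nominee, so the \emph{score} of party~$j$ is
\begin{equation}\label{eq:score}
s_j(x)=F\Bigl(\frac{x_j+x_{j+1}}2\Bigr)-F\Bigl(\frac{x_{j-1}+x_j}2\Bigr),
\qquad\text{where } x_0=-\infty,\ x_{k+1}=+\infty .
\end{equation}
All parties with the highest score \emph{win}, and the others \emph{lose}. A \emph{move} is a change of nominee by a single party. It is a \emph{deviation} if this party loses before the move and wins after it. An \emph{equilibrium} is a scheme that admits no deviation. These conventions, including the treatment of ties, are those of \citet{FKLST}.

\subsection{The Effect of a Move}

For $1\leq j<k$, the border between the supporters of $j$ and those of $j+1$ always lies in
\[
I_j=\Bigl[\frac{\lo_j+\lo_{j+1}}2,\ \frac{\hi_j+\hi_{j+1}}2\Bigr].
\]
Since $\hi_{j-1}<\lo_j$ and $\hi_j<\lo_{j+1}$, the interval $I_{j-1}$ lies strictly to the left of~$I_j$. The next observation is immediate from~\eqref{eq:score}, and we often use it without mention.

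\begin{observation}\label{obs:move}
Suppose that party $j$ moves to the right by~$2h$. Then $s_{j-1}$ rises by some $\lambda\geq0$, $s_{j+1}$ falls by some $\rho\geq0$, $s_j$ changes by $\rho-\lambda$, and no other score changes. Here $\lambda$ and $\rho$ are the integrals of~$f$ over intervals of length~$h$ inside $I_{j-1}$ and~$I_j$, respectively, except that $\lambda=0$ if $j=1$ and $\rho=0$ if $j=k$.
\end{observation}

In particular, a party's score never falls when another party moves away from it. The \emph{capacity} of party~$j$ is $\kappa_j=\max_x s_j(x)$. It is attained with $x_{j-1}=\lo_{j-1}$ and $x_{j+1}=\hi_{j+1}$, whenever these neighbours exist. We say that $j$ \emph{leans left} if, in some scheme, it has a move to the left that strictly raises its score. \emph{Leaning right} is defined symmetrically, and a party may do both.

\section{The Valley Ratio}

\begin{definition}
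A point $y$ is a \emph{valley point} of~$f$ if there are $u<y<v$ with $f(u)>f(y)$ and $f(v)>f(y)$. If there is no such point, then $f$ is \emph{unimodal} and $\nu(f)=1$. Otherwise,
\[
\nu(f)=\frac{\inf\{f(y): y\text{ is a valley point of }f\}}{\sup f}.
\]
\end{definition}

Reflecting the line does not change $\nu(f)$, so all our arguments may be applied with left and right exchanged.

\begin{example}
Normal, uniform and exponential densities are unimodal. Any density that takes values in $[1,2]$ on an interval and vanishes elsewhere has $\nu(f)\geq1/2$, regardless of its number of modes. An equal mixture of two normal densities with the same variance becomes bimodal when the means are more than $2$ standard deviations apart. Numerically, its valley ratio stays above $1/2$ until they are about $3.3$ standard deviations apart.
\end{example}

The following lemma links valleys to the game: two parties can be pulled away from each other only if there is a valley between them.

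\begin{lemma}\label{lem:valley}
Suppose that $\ell<r$, that party $\ell$ leans left, and that party $r$ leans right. Then $\ell>1$ and $r<k$, and for every $y\in I_\ell\cup\dots\cup I_{r-1}$ there is a valley point $w$ with $f(w)\leq f(y)$.
\end{lemma}

\begin{proof}
Some move of $\ell$ has $\lambda>\rho$ in Observation~\ref{obs:move}. Hence $\ell>1$, and there are $u\in I_{\ell-1}$ and $u'\in I_\ell$ with $f(u)>f(u')$. Symmetrically, $r<k$, and there are $v'\in I_{r-1}$ and $v\in I_r$ with $f(v)>f(v')$. Let $w$ minimise $f$ over $\{y,u',v'\}$. Then $u<w<v$, and $f(w)$ is smaller than both $f(u)$ and $f(v)$.
\end{proof}

\begin{remark}[Finite electorates]\label{rem:finite}
Consider a finite election with $n_i$ voters at the point $i+\frac12$ for each integer~$i$, and with all candidates at even integers. Midpoints between candidates are then integers. So preferences are strict, and the numbers of votes are given by~\eqref{eq:score} for the histogram $f(u)=n_{\lfloor u\rfloor}$. Our results therefore apply to such elections through their histograms.
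\end{remark}

\begin{remark}[Individual perceptions]
In the party-aligned single-peaked domain of \citet{FKLST}, voters may disagree on the order of candidates within a party. Our model covers a spatial version of this. Suppose that each voter sees each candidate $c$ at $c+\xi_c$, where the errors are independent, identically distributed, independent of the voter's location, and smaller in absolute value than half of every gap between parties. A voter at $v$ supports one of the parties $1,\dots,j$ exactly when $v<(x_j+x_{j+1}+\xi+\xi')/2$, where $\xi,\xi'$ are the errors for $x_j,x_{j+1}$. Thus~\eqref{eq:score} holds for the density $\tilde f(u)=\mathbb{E}\,f(u+(\xi+\xi')/2)$, and our results apply with $\tilde f$ in place of~$f$. Convolution with a log-concave density preserves unimodality \citep{Ibragimov}, so $\tilde f$ is unimodal if $f$ is unimodal and the errors have a log-concave density.
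\end{remark}

\section{Equilibrium Existence}\label{sec:existence}

We now state our main result.

\begin{theorem}\label{thm:main}
If $\nu(f)\geq1/2$, then every party system has an equilibrium.
\end{theorem}

We prove a stronger statement that is suitable for induction. First, we allow a \emph{quota} $\theta\geq0$: a party now wins if its score is highest and at least~$\theta$, and it loses otherwise. Second, we control who wins. A \emph{block} is a non-empty set $S=\{\ell,\dots,r\}$ of consecutive parties such that every party outside~$S$ has only one candidate. Let $o(x)$ be the maximum of $\theta$ and the scores of the parties outside~$S$. A scheme $x$ is \emph{good} if a member of~$S$ wins in it or, equivalently, if $s_j(x)\geq o(x)$ for some $j\in S$.

\begin{proposition}\label{prop:block}
Let $\nu(f)\geq1/2$. For every party system, quota and block, if there is a good scheme, then there is a good equilibrium.
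\end{proposition}

Theorem~\ref{thm:main} is the case $\theta=0$, $S=\{1,\dots,k\}$. We prove Proposition~\ref{prop:block} by induction on $|S|+\sum_j|P_j|$. If $|S|=1$, then every good scheme is an equilibrium, so we assume $\ell<r$.

\subsection{Reducing the Problem}\label{sec:reduce}

In each of the following three cases, and in their mirror images for party~$r$, the induction hypothesis yields a good equilibrium.

\smallskip
\emph{(a) Party $\ell$ has one candidate.} Then $S\setminus\{\ell\}$ is a block. If one of its members wins in some scheme, we apply the induction hypothesis to it. Otherwise no party with a choice ever wins, so every scheme is an equilibrium, including the good ones.

\smallskip
\emph{(b) We have $|P_\ell|\geq2$, and $s_\ell(x)<o(x)$ whenever $x_\ell=\hi_\ell$.} We delete the candidate~$\hi_\ell$. A good scheme that uses $\hi_\ell$ has $s_j\geq o$ for some $j\in S\setminus\{\ell\}$. Moving $\ell$ to the left neither lowers $s_j$ nor raises~$o$, so the smaller system has a good scheme, and hence a good equilibrium. This remains an equilibrium in the original system, because $\hi_\ell$ never wins.

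\smallskip
\emph{(c) Neither (a) nor (b) holds, and $\ell$ does not lean left.} We replace $P_\ell$ by $\{\hi_\ell\}$. As (b) fails, the smaller system has a good scheme, and hence a good equilibrium. If $\ell$ loses in it, then $s_j>s_\ell$ for some $j>\ell$. Moving $\ell$ to the left neither lowers $s_j$ nor raises~$s_\ell$, so $\ell$ has no deviation in the original system.

\smallskip
From now on we assume that none of these six reductions applies.

\begin{lemma}\label{lem:regular}
The following hold, where $j$ and $j+1$ are any two consecutive members of~$S$.
\begin{itemize}
\item[\textup{(R1)}] $s_j$ is strictly increasing in $x_{j+1}$, and $s_{j+1}$ is strictly decreasing in~$x_j$.
\item[\textup{(R2)}] $s_j-s_{j+1}$ is non-decreasing both in $x_j$ and in $x_{j+1}$.
\item[\textup{(R3)}] $\theta\leq\min(\kappa_\ell,\kappa_r)$. Moreover, $\kappa_i\leq\kappa_\ell$ for all $i<\ell$, and $\kappa_i\leq\kappa_r$ for all $i>r$.
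\end{itemize}
\end{lemma}

\begin{proof}
Party $\ell$ leans left and party $r$ leans right. By Lemma~\ref{lem:valley}, we have $f\geq\frac12\sup f>0$ on~$I_j$. Hence a rightward move of $j$ has $\rho>0$ and $\lambda\leq2\rho$, and it changes $s_j-s_{j+1}$ by $2\rho-\lambda\geq0$. Likewise, a rightward move of $j+1$ has $\lambda>0$ and $\rho\leq2\lambda$, and it changes $s_j-s_{j+1}$ by $2\lambda-\rho\geq0$. This gives (R1) and (R2).

As (b) fails, some scheme has $x_\ell=\hi_\ell$ and $s_\ell(x)\geq o(x)$. Every party $i<\ell$ attains its capacity in this scheme, so $\kappa_i\leq\kappa_\ell$ and $\theta\leq\kappa_\ell$. The rest of (R3) is symmetric.
\end{proof}

Property (R2) says that a party cannot catch up with a neighbour by moving away from it. This is the only place where the value $1/2$ matters.

\subsection{Three Consecutive Parties}

Consider three consecutive members $A<B<C$ of~$S$, which we call the \emph{core}, and fix the nominees of all other parties. We write schemes as triples $(a,b,c)$, and the scores in the core as $s_A(a,b)$, $s_B(a,b,c)$ and $s_C(b,c)$. Put $b^+=\hi_B$ and $c^-=\lo_C$. Given a number~$T$, let $q(a)$ be the maximum of $T$ and the scores of the parties to the left of~$A$; these do not depend on $b$ or~$c$. We call $a\in P_A$ \emph{strong} if $s_A(a,b^+)\geq q(a)$.

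\begin{lemma}\label{lem:core}
Suppose that $A$ has a strong candidate, and that the maximum of $\theta$ and the scores of the parties to the right of $C$ equals $T$ when $c=c^-$. Then there is a scheme in which no core party has a deviation and
\begin{itemize}
\item[\textup{(i)}] $c=c^-$, and $A$ or $B$ wins with score at least~$T$, or
\item[\textup{(ii)}] $C$ wins, and both $A$ and $C$ have score at least~$T$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\theta\leq T$, and the parties to the right of $C$ never score more than~$T$. Hence a highest-scoring core party wins whenever its score is at least $q(a)$. Conversely, when $c=c^-$, every winner has score at least $q(a)$.

Call $a\in P_A$ \emph{safe} if $B$ loses in $(a,b,c^-)$ for every~$b$. We examine up to four schemes, each of type (i) or~(ii), and we stop as soon as one of them admits no deviation by a core party.

\smallskip
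\emph{Step 1.} Suppose that some candidate is unsafe. Let $a_1$ be the rightmost one, and choose $b_1$ so that $B$ wins in $(a_1,b_1,c^-)$. This scheme is of type~(i). If $C$ loses in it, then $s_C<s_B$, and by (R2) this persists when $C$ moves right. So we may assume that $A$ has a deviation, say to~$a_2$. By (R2) we have $a_2>a_1$, and thus $a_2$ is safe. Since $A$ wins in $(a_2,b_1,c^-)$,
\begin{equation}\label{eq:a2}
s_A(a_2,b^+)\geq s_A(a_2,b_1)\geq q(a_2),
\end{equation}
so $a_2$ is strong. Whether or not there are unsafe candidates, we now have a candidate that is both safe and strong.

\smallskip
\emph{Step 2.} Let $a_3$ maximise $s_A(\cdot,b^+)$ over the safe strong candidates, and let $\mu\geq T$ be the maximum. Suppose that $C$ loses in $(a_3,b^+,c)$ for every~$c$. Some core party wins in $(a_3,b^+,c^-)$, because $a_3$ is strong. It must be~$A$, because $a_3$ is safe. Neither $B$ nor $C$ has a deviation, and the scheme is of type~(i).

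\smallskip
\emph{Step 3.} Otherwise, $C$ wins in some scheme $(a_3,b^+,c_1)$, which is of type~(ii). If $B$ loses in it, then $s_B<s_C$, and by (R2) this persists when $B$ moves left. So we may assume that $A$ has a deviation, say to~$a_4$. Then
\[
T\leq\mu<s_C(b^+,c_1)\leq s_A(a_4,b^+).
\]
As $A$ wins in $(a_4,b^+,c_1)$ with a score above~$T$, the candidate $a_4$ is strong. By the choice of~$\mu$, it is unsafe. Therefore $a_1$, $b_1$ and $a_2$ were defined in Step~1, and $a_4\leq a_1<a_2$. Moreover, every safe strong $a$ and every $b$ satisfy
\begin{equation}\label{eq:below}
s_A(a,b)\leq\mu<s_C(b^+,c_1)\leq s_C(b,c_1).
\end{equation}

\smallskip
\emph{Step 4.} We claim that $(a_2,b_1,c_1)$ is as required. We have $s_B\leq s_A$ in $(a_4,b^+,c_1)$, and hence in $(a_2,b^+,c_1)$ by~(R2). Together with~\eqref{eq:below}, this gives $s_B<s_C$ in $(a_2,b^+,c_1)$. By (R2) again, $s_B<s_C$ in $(a_2,b,c_1)$ for every~$b$. So $B$ loses in $(a_2,b_1,c_1)$ and has no deviation. By \eqref{eq:a2} and~\eqref{eq:below}, we have $s_C(b_1,c_1)>s_A(a_2,b_1)\geq q(a_2)$. Thus $C$ wins, and the scheme is of type~(ii).

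It remains to show that $A$ loses in $(a,b_1,c_1)$ for every~$a$. Since $A$ wins in $(a_2,b_1,c^-)$, inequality~\eqref{eq:below} shows that $c_1\neq c^-$. If $a\leq a_1$, then, as $B$ wins in $(a_1,b_1,c^-)$, properties (R2) and (R1) give
\[
s_A(a,b_1)\leq s_B(a,b_1,c^-)<s_B(a,b_1,c_1).
\]
If $a>a_1$, then $a$ is safe. Were $A$ to win in $(a,b_1,c_1)$, its score would be at least $s_C(b_1,c_1)>T$. Then $a$ would be strong, contradicting~\eqref{eq:below}.
\end{proof}

\paragraph{Blocks of Size Two and Three.}
Let $|S|=2$. As (b) fails, there is a good scheme with $x_\ell=\hi_\ell$. If $r$ wins in some scheme with $x_\ell=\hi_\ell$, then that scheme is an equilibrium by~(R2). If not, then $\ell$ wins in the good scheme and $r$ has no deviation there.

Let $|S|=3$, and assume by symmetry that $\kappa_\ell\geq\kappa_r$. Take $S$ as the core, and let $T$ be the maximum of $\theta$ and the capacities of the parties $i>r$. These capacities are attained when $x_r=\lo_r$. By (R3), we have $q(a)\leq\kappa_\ell$ for every~$a$, so a candidate with which $\ell$ attains its capacity is strong. Lemma~\ref{lem:core} now gives a good equilibrium.

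\subsection{Fixing the Other Parties}

It remains to treat $|S|\geq4$. Put
\[
T=\max\{\min(\kappa_i,\kappa_j): i,j\in S,\ j\geq i+3\},\qquad H=\{j\in S:\kappa_j>T\}.
\]
Any two members of $H$ differ by at most two. Let $i_0$ and $i_1$ be the first and the last member of $S$ with capacity at least~$T$; then $i_1\geq i_0+3$. After reflecting the line if necessary, we are in one of two cases.
\begin{itemize}
\item \emph{One-sided case:} $H\subseteq\{i_0,i_0+1,i_0+2\}$, possibly with $H=\emptyset$. We put $A=i_0$.
\item \emph{Two-sided case:} $\max H\geq i_0+3$ and $\min H\leq i_1-3$. We put $A=\min H$, so $A>i_0$.
\end{itemize}
The core consists of $A$, $B=A+1$ and $C=A+2$. In both cases it contains~$H$, and $i_1$ lies to its right. So $\kappa_{i_1}=T$ and $\kappa_r\leq T$. By (R3), we have $\theta\leq T$, and all parties to the right of the core have capacity at most~$T$. In the two-sided case the same holds on the left, where $\kappa_{i_0}=T$.

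We call the members of $S$ outside the core \emph{minor}. For a minor party~$j$, consider the candidates with which it can attain its capacity, and let $y_j$ be the one nearest to the core. Once the nominees of the minor parties are fixed, we call a minor party $j$ \emph{calm} if at least one of the following holds:
\begin{itemize}
\item $\kappa_j<T$;
\item $x_j=y_j$;
\item $j-1$ is minor and $x_{j-1}\neq\lo_{j-1}$, or $j+1$ is minor and $x_{j+1}\neq\hi_{j+1}$.
\end{itemize}
A scheme is \emph{anchored} if it is good and, for every minor party~$j$, some party $i$ with $|i-j|\geq2$ has score at least~$T$.

\begin{lemma}\label{lem:calm}
A calm party has no deviation in an anchored scheme.
\end{lemma}

\begin{proof}
Suppose that a calm party $j$ has a deviation. Some party with score at least $T$ is unaffected by it, so the new score of $j$ is at least~$T$. As $\kappa_j\leq T$, the new score equals $\kappa_j=T$. By (R1), and because parties outside $S$ have no choice, this forces $x_{j-1}=\lo_{j-1}$ and $x_{j+1}=\hi_{j+1}$. Since $j$ is calm, its original nominee is~$y_j$, and so its original score is also~$T$.

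The scheme is good and $j$ loses in it. Hence some member of $S$ has score above~$T$, and this member belongs to the core. By the choice of~$y_j$, the deviation moves $j$ away from the core, so it lowers no score there. Thus $j$ still loses, a contradiction.
\end{proof}

\begin{lemma}\label{lem:guard}
The nominees of the minor parties to the right of the core can be fixed so that all these parties are calm and one of them, called the \emph{right guard}, has score $T$ whenever $c=c^-$.
\end{lemma}

\begin{proof}
Let $U$ be the set of minor parties to the right of the core with capacity~$T$; it contains~$i_1$. Let $z$ be the smallest member of $U$ for which $z+1\notin U$ or $y_z\neq\lo_z$. Such a member exists, since $\max U$ qualifies. Every minor party $j$ on this side nominates~$y_j$, with two exceptions: if $z-1$ is minor, it nominates $\lo_{z-1}$, and if $z+1$ is minor, it nominates~$\hi_{z+1}$. Then $z$ has score $T$ whenever $c=c^-$.

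Calmness needs checking only for $z-1$ and $z+1$, and only if they belong to~$U$. If $z+1\in U$, then $x_z=y_z\neq\lo_z$, so $z+1$ is calm. If $z-1\in U$, then the minimality of $z$ gives $y_{z-1}=\lo_{z-1}=x_{z-1}$, so $z-1$ is calm.
\end{proof}

\paragraph{Completing the Proof.}
Fix the nominees to the right of the core by Lemma~\ref{lem:guard}. Then every scheme of type (i) or (ii) in Lemma~\ref{lem:core} is anchored. Indeed, if $s_B\geq T$, then $B$ serves as the party $i$ for all minor parties. Otherwise $s_A\geq T$, and $A$ serves for the minor parties on the right. Those on the left are served by the right guard in type~(i), and by $C$ in type~(ii). By Lemma~\ref{lem:calm}, we therefore obtain a good equilibrium whenever all minor parties are calm and $A$ has a strong candidate.

In the one-sided case, let every minor party to the left of the core nominate its leftmost candidate. These parties have capacity below~$T$, so they are calm. We have $T\leq\kappa_A$, and by (R3) all parties to the left of $A$ have capacity at most~$\kappa_A$. Since $\max_a s_A(a,b^+)=\kappa_A$, party $A$ has a strong candidate, and we are done.

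In the two-sided case, fix the nominees to the left of the core by the mirror image of Lemma~\ref{lem:guard}. Now all minor parties are calm, and there is also a left guard, whose score is $T$ whenever $a=\hi_A$. No party outside the core scores more than~$T$. If $A$ reaches score $T$ in some scheme $(a,b,c)$, then it has a strong candidate, and we are done. If $C$ does, we use the mirror image of the same argument.

Suppose finally that $A$ and $C$ always score less than~$T$. Take the scheme $(\hi_A,b,c^-)$, where $b$ maximises $s_B(\hi_A,\cdot,c^-)$. Both guards have score~$T$, and $B$ or a guard wins, so the scheme is anchored. Any move by a core party leaves at least one guard with score~$T$. Hence $A$ and $C$ have no deviation. If $B$ loses, then it cannot reach $T$ by any move, so it has no deviation either. By Lemma~\ref{lem:calm}, the scheme is a good equilibrium. This proves Proposition~\ref{prop:block} and Theorem~\ref{thm:main}.\qed

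\medskip
The same proof gives a local condition, which applies even to sharply polarised electorates.

\begin{corollary}\label{cor:local}
Suppose that, for each party $j$ with $1<j<k$, the density is positive on $I_{j-1}\cup I_j$ and varies there by a factor of at most two. Then an equilibrium exists.
\end{corollary}

\begin{proof}
The assumption survives the deletion of candidates. The bound on $\nu(f)$ was used only to derive (R1) and (R2). At that point $1<\ell$ and $r<k$ by Lemma~\ref{lem:valley}. So the new assumption gives $0<\lambda\leq2\rho$ and $0<\rho\leq2\lambda$ for every move by a member of~$S$, which is all that Lemma~\ref{lem:regular} needs.
\end{proof}

\subsection{Non-Existence of Nash Equilibria}

We next show that the constant in Theorem~\ref{thm:main} cannot be lowered. By Remark~\ref{rem:finite}, the examples are also finite elections with strict preferences.

\begin{theorem}\label{thm:sharp}
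For every $\varepsilon>0$ there are a density $f$ with $\nu(f)>1/2-\varepsilon$ and a system of four parties, each of size at most two, that has no equilibrium.
\end{theorem}

\begin{proof}
Let $N$ be a positive integer and $K=2N+2$. Define
\[
f=N \text{ on } [-1,0),\qquad f=N+2\text{ on }[0,1),\qquad f=K-1\text{ on }[1,2),
\]
and let $f=K$ on the rest of $[-10,10)$ and $f=0$ elsewhere. Then $\nu(f)=N/(2N+2)$, which tends to~$1/2$. The parties are $\{-10\}$, $\{-4,-2\}$, $\{2,4\}$ and $\{10\}$. Parties $1$ and $4$ score at most~$4K$, and the pairs $(s_2,s_3)$ are as follows.
\[
\begin{array}{c|cc}
 & x_3=2 & x_3=4\\ \hline
x_2=-4 & (6K,\ 6K-1) & (6K+N,\ 6K+N+1)\\
x_2=-2 & (5K+N,\ 5K+N+1) & (6K,\ 6K-1)
\end{array}
\]
Party $2$ is the unique winner on the diagonal, and party $3$ is the unique winner off it. So in every scheme one of them has a deviation.
\end{proof}

\section{Finding a Nash Equilibrium}

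The proof of Theorem~\ref{thm:main} is constructive.

\begin{theorem}\label{thm:algorithm}
If $\nu(f)\geq1/2$, then an equilibrium can be found with a number of evaluations of~$F$, arithmetic operations and comparisons that is polynomial in the number of candidates.
\end{theorem}

\begin{proof}
Each reduction in Section~\ref{sec:reduce} makes at most one recursive call and lowers $|S|+\sum_j|P_j|$. The inequality $s_j(x)\geq o(x)$ depends only on the nominees of $j-1$, $j$, $j+1$, $\ell$ and~$r$, and a score depends on only three nominees. So exhaustive search over constantly many nominees finds good schemes, tests which reduction applies, and computes the capacities and the candidates~$y_j$. When no reduction applies, the proof explicitly fixes the nominees of all but at most three parties. We try all nominations of those parties and return a good equilibrium.
\end{proof}

\paragraph{Convergence.}
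For unimodal electorates no coordination is needed, because the game has the finite improvement property of \citet{MS}.

\begin{theorem}\label{thm:converge}
If $f$ is unimodal, then in every party system every sequence of deviations is finite.
\end{theorem}

\begin{proof}
Otherwise some sequence of deviations forms a cycle. Let $\ell$ and $r$ be the leftmost and the rightmost party that move in it. A party wins after its own move, so it never moves twice in a row; in particular, $\ell<r$.

At some step of the cycle, $\ell$ moves to the left. The party $j$ that moved in the preceding step is a winner at this moment, so $s_j>s_\ell$. As $j>\ell$, the move of $\ell$ does not lower~$s_j$. Since $\ell$ wins afterwards, its own score must have risen. Thus $\ell$ leans left and, symmetrically, $r$ leans right. By Lemma~\ref{lem:valley}, the density has a valley point, a contradiction.
\end{proof}

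Unlike existence, convergence can be lost under arbitrarily small perturbations of a uniform density.

\begin{theorem}[$\star$]\label{thm:cycle}
For every $\varepsilon>0$ there are a density $f$ with $\nu(f)>1-\varepsilon$ and a system of five parties that has a cycle of deviations.
\end{theorem}

\section{Other Rules and Objectives}

Under \emph{$t$-Approval}, every voter gives a point to each of the $t$ nearest nominees. Thus $t=1$ is Plurality and $t=k-1$ is Veto. Winners, deviations and equilibria are defined as before. The quota in Proposition~\ref{prop:block} lets us cover all these rules.

\begin{theorem}[$\star$]\label{thm:approval}
If $\nu(f)\geq1/2$, then every system of $k$ parties has an equilibrium under $t$-Approval, for each $1\leq t\leq k$.
\end{theorem}

Finally, we return to Plurality and let the parties maximise votes, as in the model of \citet{HLST}. A \emph{score equilibrium} is a scheme in which no party can strictly raise its own score by a move. For this objective, any valley is enough to defeat some party system.

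\begin{theorem}[$\star$]\label{thm:votes}
Let $f$ be continuous. Every party system has a score equilibrium if and only if $f$ is unimodal.
\end{theorem}

\section{Discussion}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Class of densities & Equilibrium guaranteed & Convergence guaranteed\\
\midrule
Unimodal & yes [Thm.~\ref{thm:main}] & yes [Thm.~\ref{thm:converge}]\\
$\nu(f)\geq\alpha$, where $1/2\leq\alpha<1$ & yes [Thm.~\ref{thm:main}] & no [Thm.~\ref{thm:cycle}]\\
$\nu(f)\geq\alpha$, where $\alpha<1/2$ & no [Thm.~\ref{thm:sharp}] & no [Thm.~\ref{thm:sharp}]\\
\bottomrule
\end{tabular}
\caption{Guarantees that hold for all densities in a class and all party systems, for win-seeking parties under Plurality.}
\label{tab:summary}
\end{table}

We have determined which lower bounds on the valley ratio guarantee an equilibrium, and which guarantee convergence, when parties occupy disjoint intervals of a line; see Table~\ref{tab:summary}. In this setting, a large number of parties does not by itself rule out stable nominations: non-existence requires a deep valley in the electorate.

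The threshold concerns classes of densities. We do not claim that every density with $\nu(f)<1/2$ admits a party system without an equilibrium. In particular, it is open whether Theorem~\ref{thm:main} survives if each valley point is compared with the lower of the two suprema on its left and on its right, instead of with $\sup f$. It would also be interesting to find the corresponding thresholds for Borda and for runoff rules, and for parties that value a shared win less than an outright one \citep{CRSSW}. Lastly, Theorem~\ref{thm:converge} gives no polynomial bound on the number of deviations.

\appendix
\section{Missing Proofs}

\subsection{The proof of Theorem~\ref{thm:cycle}}

Let $N\geq6$ and $K=N^2$. The parties are
\[
P_3=\{-2N,2N\},\quad P_4=\{2K,4K,6K\},\quad P_5=\{10K-2N-2\},\quad P_2=-P_4,\quad P_1=-P_5 .
\]
If party $4$ nominates $2iK$, then its left border is $iK\pm N$ and its right border is $(i+5)K-N-1$. Call these nine points, together with $0$ and $10K$, \emph{nodes}. Define
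\[
\varphi(2K+N)=-2,\qquad \varphi(6K-N-1)=1-2N,
\]
and let $\varphi=0$ at all other nodes. Interpolate linearly between consecutive nodes, and extend $\varphi$ to an odd function on $[-10K,10K]$. All its slopes have absolute value at most $2/N$. Let $f=1+\varphi'$ on this interval, using a one-sided derivative at breakpoints, and let $f=0$ elsewhere. Then $\nu(f)\geq(N-2)/(N+2)$, which tends to~$1$.

Write $(i,\pm,j)$ for the scheme with $x_2=-2iK$, $x_3=\pm2N$ and $x_4=2jK$. On $[-10K,10K]$, the function $F(u)$ equals $u+\varphi(u)$ up to a constant. So~\eqref{eq:score} gives the following scores, from each of which we have subtracted $5K-1$.
\[
\begin{array}{c|ccc|c}
\text{scheme} & s_2 & s_3 & s_4 & \text{winner}\\ \hline
(3,+,2) & 0 & -1 & 2-2N & 2\\
(3,-,2) & -2N & 1 & 0 & 3\\
(3,-,1) & -2N & 1-K & 1-2N & 4\\
(2,-,1) & 2-2N & -1-2K & 1-2N & 2\\
(2,-,3) & 2-2N & -1 & 0 & 4
\end{array}
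\]
Parties $1$ and $5$ score at most $4K+3N<5K-1-2N$, so each row has the unique winner shown. Each row arises from the previous one by a move of the new winner, that is, by a deviation. The scores are symmetric under reflection, and the last scheme is the mirror image of the first. The mirror images of these four deviations therefore lead back to $(3,+,2)$.\qed

\subsection{The proof of Theorem~\ref{thm:approval}}

By Theorem~\ref{thm:main} we may assume $t\geq2$. For almost every voter, the nominees preferred to $x_j$ form a possibly empty run of consecutive parties immediately to one side of~$j$. So the voter approves $x_j$ exactly when neither $x_{j-t}$ nor $x_{j+t}$ is preferred to it. The score of $j$ is therefore
\[
F\Bigl(\frac{x_j+x_{j+t}}2\Bigr)-F\Bigl(\frac{x_{j-t}+x_j}2\Bigr),
\]
where $x_i=-\infty$ for $i<1$ and $x_i=+\infty$ for $i>k$. This is the Plurality score of $j$ in the party system formed by its residue class modulo~$t$.

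Define the capacity of a class as the largest capacity of its members, and let $\theta$ be the second largest of these $t$ numbers, counted with multiplicity. For each class of capacity at least~$\theta$, apply Proposition~\ref{prop:block} with quota $\theta$ and the whole class as the block. This gives an equilibrium of the class, under quota~$\theta$, in which some member scores at least~$\theta$. Let the other classes nominate arbitrarily.

Suppose that a party $j$ has a deviation in the combined scheme. Some other class contains a party with score at least~$\theta$, and the move does not affect it. So after the move, $j$ wins within its class under quota~$\theta$. This class thus has capacity at least $\theta$ and was in equilibrium, which means that $j$ already won within it before the move. Since $j$ nevertheless lost overall, a party of another class has score above~$\theta$. After the move, $j$ has score above $\theta$ as well. Hence two classes have capacity above~$\theta$, contradicting the choice of~$\theta$.\qed

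\subsection{The proof of Theorem~\ref{thm:votes}}

Suppose that some party system has no score equilibrium. Then there is a cycle of moves, each of which strictly raises the score of the party making it. At least two parties move in this cycle. The leftmost of them makes a move to the left, so it leans left, and likewise the rightmost leans right. By Lemma~\ref{lem:valley}, $f$ is not unimodal.

Conversely, suppose that $f(y)<\tau<\min(f(u),f(v))$ for some $u<y<v$ and some~$\tau$. For $h>0$ let $g(w)=(F(w+h)-F(w))/h$. This function is continuous and tends to $0$ at $\pm\infty$. Since $f$ is continuous, we can choose $h$ so small that
\[
u<y-2h,\qquad y<v-4h,\qquad g(y)<\tau<g(u),\qquad g>\tau\text{ on }[v-4h,v].
\]
Let $w+h$ be the first of the points $y+h,y+2h,\dots$ at which $g>\tau$. Then $y\leq w\leq v-4h$ and $g(w)\leq\tau$. Choose $\tau'$ with $\tau<\tau'<\min(g(u),g(w+h),g(v))$. By the intermediate value theorem, there are $u'<u$ and $v'>v$ with $g(u')=g(v')=\tau'$. Put $a=w-2h$ and $b=w+2h$, and consider the parties
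\[
\{2u'-a\},\qquad\{a,a+2h\},\qquad\{b,b+2h\},\qquad\{2v'-b\}.
\]
They form a party system, because $u'<a$ and $v'>b+h$.

When party $2$ moves right, its score changes by $h(g(w)-\tau')<0$ if $x_3=b$, and by $h(g(w+h)-\tau')>0$ otherwise. When party $3$ moves right, its score changes by $h(\tau'-g(w))>0$ if $x_2=a$, and by $h(\tau'-g(w+h))<0$ otherwise. So party $2$ strictly prefers to choose the same wing, left or right, as party~$3$, while party $3$ strictly prefers the opposite wing. No scheme is a score equilibrium.\qed

\end{document}
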